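# Concave Nonparametric Least Squares Under the Gauss-Markov Assumptions: Exact Rates and a Threshold at Three Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave nonparametric least squares (CNLS) is recommended for efficiency analysis partly because its disturbances need only be uncorrelated. We determine how accurate it is under that assumption. We consider Lipschitz production functions, $m$ random inputs with a density bounded above and below on a box, and mean-squared error at the $n$ observed firms. The worst-case error under the Gauss-Markov assumptions has exact order $n^{-4/(4+m)}$ for $m\le2$, $(\log^2n/n)^{4/7}$ for $m=3$, and $n^{-12/(7m)}$ for $m\ge4$. Thus these assumptions guarantee the usual rate $n^{-4/(4+m)}$ if and only if there are at most two inputs. The lower bounds hold at every such production function that is smooth and strongly concave near some interior point. At these functions, the usual rate also fails for $m\ge3$ under suitable pairwise independent half-normal inefficiencies, however the fitted frontier is shifted. On the same data, data envelopment analysis keeps its usual rate if the frontier has a Lipschitz gradient.

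*Subject classifications:* frontier estimation; nonparametric estimation; shape constraints; rates of convergence.

## 1. Introduction

Kuosmanen and Johnson (2010) showed that data envelopment analysis (DEA) is monotone concave least-squares regression with a sign constraint on the residuals. Without the sign constraint one obtains concave nonparametric least squares (CNLS; Hildreth 1954, Kuosmanen 2008). Shifting the CNLS fit upward gives their corrected estimator, C²NLS.

One of their arguments for least squares is that it asks little of the disturbances. Their §2.2 introduces CNLS under the Gauss-Markov assumptions and stresses that the disturbances need not be independent. The same section credits CNLS with the optimal rate $n^{-4/(4+m)}$, citing work on independent disturbances. This paper asks when the weak assumption and the optimal rate hold together.

The independent case is now well understood. Seijo and Sen (2011) proved consistency with several inputs. Han and Wellner (2016) bounded the risk, and Kur et al. (2024) showed that least squares is suboptimal for $m\ge5$. For Gaussian disturbances and fits with bounded slopes or values, Wang (2026) found the exact worst-case risk, which is optimal precisely when $m\le3$. Those lower bounds use regression functions that change with $n$. At a fixed quadratic, Cheng and Zhang (2026) showed that the bounded estimator is slower than $n^{-4/(4+m)}$ only from $m=7$ on. Heavy tails and heteroskedasticity are treated by Han and Wellner (2019) and Kuchibhotla and Patra (2022), and mixing sequences by Deb and Mukherjee (2024). We know of no earlier sharp rate for multiple-input CNLS under the Gauss-Markov assumptions alone.

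We find this rate, including logarithmic factors, for Lipschitz production functions and inputs with a density bounded above and below on a box. The estimator is CNLS as it is usually computed, with no bounds on slopes or values. With one or two inputs, two conditional moments suffice for the rate $n^{-4/(4+m)}$. With three inputs, a factor $(\log n)^{8/7}$ is lost. With four or more, the rate is polynomially slower than even the worst Gaussian case. These losses occur at fixed, ordinary production functions, such as Cobb-Douglas functions with decreasing returns on a box of positive inputs.

Several ingredients of the proofs have precedents. Bonito et al. (2026) proved the interpolation rates for convex functions that we need at random points. Our summation over scales follows the Rademacher-Menshov argument, and our tree count resembles the lattice-animal bounds of Cox et al. (1993). Partitions graded toward the boundary appear in Guntuboyina and Sen (2013). Averaging over hyperplanes is familiar from discrepancy theory (Alexander 1990) and from widths of ridge functions (Siegel and Xu 2024). We remove correlations by the sine transform of Krivine (1979). We locate the estimator by comparing the least-squares criterion at two radii, as in Chatterjee (2014).

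Section 2 sets out the model, and §3 gives the exact rates. Section 4 treats pairwise independent inefficiency and C²NLS. Section 5 considers two estimators that avoid the loss, and §6 concludes. Proofs are in the appendix.

## 2. Models of Production

### 2.1. Assumptions

Consider the model
$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Two assumptions are maintained throughout.

- The inputs $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ are independent draws from a density on $\Omega=[0,1]^m$ with values in $[b_0,b_1]$, where $0<b_0\le b_1<\infty$. Other boxes are covered by rescaling.
- The function $f$ is nondecreasing, concave, and $L$-Lipschitz on $\Omega$.

Let $F_2$ be the class of nondecreasing concave functions from $\mathbb R^m$ to $\mathbb R$. Taking the infimum of its supporting planes at interior points extends $f$ to an $L$-Lipschitz member of $F_2$.

Write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$, identifying a function with its values at the observed inputs. The CNLS estimator $\hat f$ minimizes $\|\mathbf y-g\|_n^2$ over $g\in F_2$. Its fitted values are the projection of $\mathbf y$ onto a closed convex cone, so they are unique. We measure error by $\|\hat f-f\|_n^2$, the criterion in equation (16) of Kuosmanen and Johnson (2010).

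The Gauss-Markov assumptions are
$$E(\boldsymbol\varepsilon\mid\mathbf X)=\mathbf 0,\qquad E(\boldsymbol\varepsilon\boldsymbol\varepsilon'\mid\mathbf X)=\sigma^2\mathbf I.\tag{2}$$
To separate dependence from heavy tails, fix $p\in[2,\infty]$ and $\tau>\sigma>0$, and consider the further condition
$$E(|\varepsilon_i|^p\mid\mathbf X)^{1/p}\le\tau\quad\text{for all }i.\tag{3}$$
For $p=\infty$ this means $|\varepsilon_i|\le\tau$. For $p=2$ it follows from (2).

### 2.2. Classification of Rates

With $1/\infty=0$, define
$$\rho_n(p)=\begin{cases}n^{-4/(4+m)},&m\le2,\\[2pt](\log^2n/n)^{4/7},&m=3,\\[2pt]n^{-(8-4/p)/(4m+2-(m+4)/p)},&m\ge4.\end{cases}\tag{4}$$

Table 1 compares these rates with the known Gaussian ones. The two Gaussian columns are from Wang (2026) and refer to integrated error over classes with bounded slopes or values.

**Table 1.** Orders of the worst-case mean-squared error.

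| Inputs | Minimax, independent Gaussian | Least squares, independent Gaussian | CNLS, uncorrelated and bounded: $\rho_n(\infty)$ | CNLS, Gauss-Markov: $\rho_n(2)$ |
|---|---|---|---|---|
| $1,2$ | $n^{-4/(4+m)}$ | $n^{-4/(4+m)}$ | $n^{-4/(4+m)}$ | $n^{-4/(4+m)}$ |
| $3$ | $n^{-4/7}$ | $n^{-4/7}$ | $(\log^2n/n)^{4/7}$ | $(\log^2n/n)^{4/7}$ |
| $4$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-4/9}$ | $n^{-3/7}$ |
| $\ge5$ | $n^{-4/(4+m)}$ | $n^{-2/m}$ | $n^{-4/(2m+1)}$ | $n^{-12/(7m)}$ |

## 3. CNLS Under the Gauss-Markov Assumptions

We begin with the upper bound.

**THEOREM 3.1.** *Suppose that $E(\boldsymbol\varepsilon\boldsymbol\varepsilon'\mid\mathbf X)\preceq\sigma^2\mathbf I$ and that (3) holds. Then, for $n\ge2$,*
$$E\|\hat f-f\|_n^2\le C\rho_n(p),$$
*where $C$ depends only on $m,b_0,b_1,L,\sigma,\tau$, and $p$. If the disturbances are also independent with mean zero given $\mathbf X$, then $\rho_n(p)$ can be replaced by $n^{-4/(4+m)}$ for $m\le3$, by $n^{-1/2}\log n$ for $m=4$, and by $n^{-2/m}$ for $m\ge5$.*

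The first statement allows heteroskedasticity and correlation, provided that the conditional second-moment matrix has bounded eigenvalues. The exponents in the second statement are the familiar ones. We include it so that independent and uncorrelated disturbances can be compared for the same estimator and loss.

Call $f$ *locally curved* if it is twice continuously differentiable, with negative definite Hessian, near some interior point of $\Omega$. At every such function, the first statement of Theorem 3.1 is sharp.

**THEOREM 3.2.** *Let $f$ be locally curved, $p\in[2,\infty]$, and $\tau>\sigma>0$. There are conditional laws of $\boldsymbol\varepsilon$ given $\mathbf X$, one for each $n$, that satisfy (2) and (3) and have the following property. For every $\eta>0$ there is $c_\eta>0$ such that*
$$\liminf_{n\to\infty}P\Big(\min_{a\in\mathbb R}\|\hat f+a-f\|_n^2\ge c_\eta\rho_n(p)\Big)\ge1-\eta.\tag{5}$$

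**COROLLARY TO THEOREM 3.2.** *At every locally curved $f$, the supremum of $E\|\hat f-f\|_n^2$ over disturbances satisfying (2) and (3) has exact order $\rho_n(p)$. It is $O(n^{-4/(4+m)})$ if and only if $m\le2$.*

The construction works as follows. In each of many small cubes of input space, draw a hyperplane at random. Let the disturbances of the firms in that cube depend on their signed distance from it. The pattern oscillates and its location is random, so it contributes little to the covariance matrix, and a second noise component cancels the remaining correlations exactly. CNLS, however, chooses its facets after seeing the data, and can reduce the residuals by placing a kink on the hyperplane. With $k$ firms in the cube, oscillations of relative width $2^{-j}$ yield a gain per firm proportional to $k^{-1/2}2^{j(m-3)/2}$. These gains are summable in $j$ exactly when $m\le2$.

The construction takes place in the interior of $\Omega$, so it differs from the boundary overfitting studied by Liao et al. (2024). Indeed, the proof shows that (5) remains true if the fit is constrained to be $L'$-Lipschitz, for any fixed $L'>L$.

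## 4. C²NLS with Pairwise Independent Inefficiency

Now consider the deterministic frontier model $y_i=f(\mathbf x_i)-u_i$, where $u_i\ge0$ has distribution function $H$ and mean $\mu$. Here CNLS estimates $f-\mu$, and C²NLS adds the largest residual to the fit. Neither a well-behaved $H$ nor pairwise independence restores the usual rate.

**THEOREM 4.1.** *Let $f$ be locally curved, and let $H$ be nondegenerate with finite variance. For each $n$ there are inefficiencies that, given $\mathbf X$, are pairwise independent with common distribution $H$, such that (5) holds with $p=\infty$ and*
$$E\|\hat f+\mu-f\|_n^2\asymp\rho_n(\infty).$$

In this example, any two firms have exactly the joint distribution that they would have in an independent sample with inefficiency independent of inputs. The modified Gauss-Markov conditions used for C²NLS therefore hold for the centered inefficiencies. The dependence shows only in larger groups of firms, and it varies with their inputs.

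Because (5) minimizes over all constants, it applies to C²NLS and to any other rule for shifting the CNLS fit, even one that knows $f$. The production function and half-normal inefficiency of Scenario F in Kuosmanen and Johnson (2010) satisfy the hypotheses with $m=3$. Their simulations and their consistency theorem assume mutual independence, so Theorem 4.1 does not contradict them. Together with Theorem 3.1, it shows that weakening mutual to pairwise independence strictly worsens the rate for every $m\ge3$.

## 5. Comparison with Other Estimators

### 5.1. Smoothing Before Fitting

For smooth frontiers, the loss can be removed by the standard device of smoothing before projecting (see, e.g., Wang 2026, §2.3). Divide $\Omega$ into $\lceil n^{1/(4+m)}\rceil^m$ equal cubes and run ordinary least squares in each. Let $\tilde f$ be the result of applying CNLS to the fitted values.

**PROPOSITION 5.1.** *If $f$ has a Lipschitz gradient on $\Omega$ and (2) holds, then $E\|\tilde f-f\|_n^2=O(n^{-4/(4+m)})$ for every $m$.*

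At such frontiers, the slow rates of §§3 and 4 are thus a defect of CNLS and not a limit imposed by the data.

### 5.2. Data Envelopment Analysis

The sign constraint also removes the loss. Let $f^{DEA}(\mathbf x)$ be the maximum of $\sum_i\lambda_iy_i$ over weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\mathbf x_i\le\mathbf x$.

**PROPOSITION 5.2.** *Let $m\ge3$, and let $f$ have a Lipschitz gradient on $\Omega$. Suppose that, given $\mathbf X$, the inefficiencies are pairwise independent with common distribution $H$. If $H$ has all moments and $H(t)\ge ct$ on $[0,1]$ for some $c>0$, then $E\|f^{DEA}-f\|_n^2=O(n^{-4/(m+2)})$.*

This is the square of the usual DEA rate for independent samples (Kneip et al. 1998). With four inputs, a smooth locally curved frontier, and the half-normal inefficiencies of Theorem 4.1, DEA has mean-squared error $O(n^{-2/3})$. Every shifted CNLS frontier has mean-squared error of order at least $n^{-4/9}$.

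## 6. Conclusions

For Lipschitz production functions and regular random inputs on a box, the Gauss-Markov assumptions guarantee the rate $n^{-4/(4+m)}$ for CNLS with one or two inputs and no more. Formula (4) gives the exact loss for every larger number of inputs and every moment condition (3). The results are asymptotic and concern the worst permitted dependence. They do not measure the loss in any particular data set.

We have not determined the best rate attainable by an arbitrary estimator under (2) when $m\ge3$ and the frontier may have kinks. It is also open which finite order of independence, if any, gives CNLS its independent-sample rates.

## Appendix. Proofs

The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $k$, or $h$. We write $|\cdot|_q$ for the $\ell_q$ norm, and $|\cdot|$ for Euclidean norm or volume. Almost surely no input lies on the boundary of any box used below. We twice use the following fact: if each closed orthant with vertex $\mathbf x$ contains a point of a finite set, then $\mathbf x$ lies in the convex hull of that set, because no hyperplane can strictly separate them.

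For $k\ge1$, let $J=J(k)$ be the largest integer with $2^{J(m+1-2/p)}\le k$. Note that $2^{Jm}\le k$. Put
$$\omega(k)=k^{-1/2}\sum_{j=0}^{J}2^{j(m-3)/2}.$$
Let $\beta=1/2$ for $m\le3$ and $\beta=(2-1/p)/(m+1-2/p)$ for $m\ge4$. Then $\omega(k)\asymp k^{-\beta}$, with an extra factor $\log(ek)$ when $m=3$. In all cases $m\beta<2$. Choose a power of two $h_n$ with $h_n^4\asymp\rho_n(p)$. Substitution in (4) gives
$$\omega(nh_n^m)\asymp h_n^2,\qquad nh_n^m\to\infty,\qquad nh_n^4\to\infty.\tag{A1}$$

For independent disturbances we use $\omega_0(k)$, defined as $k^{-1/2}$ for $m\le3$, $k^{-1/2}\log(ek)$ for $m=4$, and $k^{-2/m}$ for $m\ge5$. For every $p$ we have $\omega_0\le C\omega$.

### A.1. Bounds on One Box

Let $\mathcal Q_j$ be the set of closed dyadic cubes of side $2^{-j}$ in $\Omega$. For a concave function $\phi$ on $\mathbb R^m$, let $\operatorname{osc}_\phi(Q)$ be the diameter of the set of all its supergradients at points of $Q$. This quantity is monotone under inclusion.

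**LEMMA A.1.** *If $\phi$ is concave and 1-Lipschitz on $\mathbb R^m$, then $\sum_{Q\in\mathcal Q_j}\operatorname{osc}_\phi(Q)\le C2^{j(m-1)}$.*

*Proof.* Let $Q$ have center $\mathbf a$ and side $s$. With $\mathbf e_l$ the coordinate vectors, put
$$\Delta_Q=\sum_{l=1}^m\big[2\phi(\mathbf a)-\phi(\mathbf a+ms\mathbf e_l)-\phi(\mathbf a-ms\mathbf e_l)\big].$$
If $\ell$ is a supporting plane at $\mathbf a$, then $0\le\ell-\phi\le\Delta_Q$ at the points $\mathbf a\pm ms\mathbf e_l$. The same bounds hold on their convex hull, which contains $\mathbf a+[-s,s]^m$. Subgradients of $\ell-\phi$ on $Q$ therefore have norm at most $2\Delta_Q/s$, so $\operatorname{osc}_\phi(Q)\le4\Delta_Q/s$.

Along a row of cubes in direction $l$, the $l$th terms of $\Delta_Q$ telescope to at most $2m$ increments of $\phi$, each bounded by $ms$. There are $s^{1-m}$ rows in each direction. Hence $\sum_Q\Delta_Q\le2m^3s^{2-m}$. ∎

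Fix a box $R\subset\Omega$ with $k=n|R|\ge1$. Identify $R$ with $\Omega$ by translating and rescaling the axes. Let $\mathbf v_i$ be the new coordinates of the firms in $R$, and let $N(Q)$ count the $\mathbf v_i$ in $Q$. The next lemma avoids the logarithmic factor that the most crowded cube would otherwise introduce.

**LEMMA A.2.** *There is a function $D\ge1$ of $\mathbf X$, with $ED^2\le C$, such that for all $j\le J$ and all nonnegative functions $a(Q)$ that are monotone under inclusion,*
$$\sum_{Q\in\mathcal Q_j}N(Q)a(Q)\le Dk2^{-jm}\sum_{l=0}^j\sum_{Q\in\mathcal Q_l}a(Q).$$
*In particular, $R$ contains at most $Dk$ firms.*

*Proof.* Call a nonempty finite family of dyadic cubes a tree if it contains the parent of each member other than $\Omega$. Recording which children of each member are present shows that there are at most $2^{2^mM}$ trees with $M$ members.

Put $\nu_j=k2^{-jm}\ge2^{J-j}$. The number $N$ of firms in the level-$j$ cubes of a given tree is binomial with mean at most $b_1\nu_jM$. Thus $Ee^N\le e^{2b_1\nu_jM}$. Let $D$ be the maximum of 1 and all the ratios $N/(\nu_jM)$, over $j\le J$ and trees of depth at most $j$. For $t\ge4b_1+2^{m+1}$, a union bound gives
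$$P(D>t)\le\sum_{j\le J}\sum_{M\ge1}e^{-t\nu_jM/2}\le Ce^{-t/2}.$$
Finally, the cubes of level at most $j$ with $a(Q)>s$ form a tree or the empty family. Apply the definition of $D$ to this family and integrate over $s>0$. ∎

Let $\mathcal C$ be the class of concave 1-Lipschitz functions on $\mathbb R^m$ with $|\phi|\le1$ on $\Omega$. Define
$$W_R(\boldsymbol\varepsilon)=\sup_{\phi\in\mathcal C}\Big|\sum_{\mathbf x_i\in R}\varepsilon_i\phi(\mathbf v_i)\Big|.$$

**LEMMA A.3.** *(a) If $E(\boldsymbol\varepsilon\boldsymbol\varepsilon'\mid\mathbf X)\preceq\sigma^2\mathbf I$ and (3) holds, then $EW_R^2\le Ck^2\omega(k)^2$.*

*(b) Suppose that, given a σ-field with respect to which $\mathbf X$ is measurable, the $\varepsilon_i$ are independent with mean zero and variance at most $\sigma^2$. Then $EW_R^2\le Ck^2\omega_0(k)^2$.*

*Proof.* All vectors in this proof are restricted to the firms in $R$.

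(a) Let $I_j\phi$ be the multilinear interpolant of $\phi\in\mathcal C$ on the grid of mesh $2^{-j}$, and let $I_{-1}\phi=0$. Interpolation averages vertex values and reproduces affine functions. Hence $|\phi-I_j\phi|\le C2^{-j}\operatorname{osc}_\phi(Q)$ on $Q\in\mathcal Q_j$. Since $\operatorname{osc}_\phi\le2$, Lemmas A.1 and A.2 give, for $1\le q\le2$ and $j\le J$,
$$\sum_i|\phi(\mathbf v_i)-I_j\phi(\mathbf v_i)|^q\le CDk\chi_j2^{-j(q+1)}.\tag{A2}$$
Here $\chi_j=1$ for $m\ge2$, and $\chi_j=j+1$ for $m=1$.

Let $\Pi_j$ be the orthogonal projection onto the space of value vectors of level-$j$ multilinear splines. It depends only on $\mathbf X$ and has rank at most $(2^j+1)^m$. Therefore $E(|\Pi_j\boldsymbol\varepsilon|^2\mid\mathbf X)\le C2^{jm}$.

The value vector of $I_j\phi-I_{j-1}\phi$ lies in the range of $\Pi_j$ and has norm at most $C(Dk\chi_j)^{1/2}2^{-3j/2}$. This follows from (A2) for $j\ge1$, and from $|I_0\phi|\le1$ for $j=0$. Write $\phi$ as the sum of these differences for $j\le J$ and the remainder $\phi-I_J\phi$. Apply Hölder's inequality and (A2) to the remainder, with $1/q=1-1/p$. We obtain
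$$W_R\le C\sum_{j=0}^J|\Pi_j\boldsymbol\varepsilon|(Dk\chi_j)^{1/2}2^{-3j/2}+C|\boldsymbol\varepsilon|_p(Dk\chi_J)^{1/q}2^{-J(2-1/p)}.$$
By (3), $E(|\boldsymbol\varepsilon|_p^2\mid\mathbf X)\le\tau^2(Dk)^{2/p}$. By the maximality of $J$, $k2^{-J(2-1/p)}\le Ck^{1/2}2^{J(m-3)/2}$. Minkowski's inequality now gives
$$E(W_R^2\mid\mathbf X)^{1/2}\le CDk^{1/2}\sum_{j=0}^J\chi_j2^{j(m-3)/2}\le CDk\,\omega(k).$$
For $m=1$, the last step uses $\sum_j(j+1)2^{-j}<\infty$. Square and take expectations.

(b) Bronshtein (1976) showed that the logarithm of the covering number of $\mathcal C$, at radius $t\le1$ in the supremum norm on $\Omega$, is at most $Ct^{-m/2}$. By conditional symmetrization, we may multiply the $\varepsilon_i$ by independent random signs at the cost of a constant factor. Given $\mathbf X$ and $\boldsymbol\varepsilon$, the resulting process is sub-Gaussian for the metric $|\boldsymbol\varepsilon|\sup_\Omega|\phi-\tilde\phi|$. Dudley's chaining bound (van der Vaart and Wellner 1996, §§2.2–2.3), stopped at radius $t_0=k^{-2/m}$, bounds the $L^2$ norm of its supremum by
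$$Ct_0|\boldsymbol\varepsilon|_1+C|\boldsymbol\varepsilon|\int_{t_0/2}^1t^{-m/4}\,dt.$$
Now use $E|\boldsymbol\varepsilon|_1^2\le Ck^2$ and $E|\boldsymbol\varepsilon|^2\le Ck$. ∎

### A.2. Localization and Proof of Theorem 3.1

Write $k_R=n|R|$.

**LEMMA A.4.** *Suppose that $E(\varepsilon_i^2\mid\mathbf X)\le\sigma^2$, and that $EW_R^2\le Ck_R^2\omega(k_R)^2$ for every box $R\subset\Omega$ with $k_R\ge1$. Let $h$ be a power of two with $n^{-1/m}\le h\le\min(1/4,1/\log n)$. Then there is a random variable $Z\ge0$, with $EZ^2\le C$, such that for every concave $g:\mathbb R^m\to\mathbb R$,*
$$\langle\boldsymbol\varepsilon,g-f\rangle_n\le Z\,\omega(nh^m)\,\big(h^2+\|g-f\|_n\big).$$
*The same statement holds with $\omega_0$ in place of $\omega$ throughout.*

*Proof.* We use only that $k^{1/2}\omega(k)$ is nondecreasing and at least 1, which is also true of $\omega_0$. Put $k=nh^m$.

*Step 1: Partition.* Divide $(0,1)$ into the intervals $[lh,(l+1)h]$ for $1\le l\le1/h-2$, the intervals $[2^{-l-1}h,2^{-l}h]$ for $l\ge0$, and the reflections of the latter about $1/2$. Let $R$ range over products of these intervals. The concentric doubles $2R$ lie in $\Omega$ and have bounded overlap. Each $R$ lies in one dyadic cube $Q$ of side $h$, and
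$$\sum_{R\subset Q}(k_R/k)^{1/2}\le C,\qquad\sum_R\min(1,k_R)\le Ch^{-m}.\tag{A3}$$
The first sum is a product of geometric series. For the second, at most $(1/h+C\log n)^m$ boxes have all sides at least $1/n$, and the others have total volume at most $C/n$.

Divide $2R$ into $16^m$ equal subboxes. Call $R$ good if $k_R\ge1$ and every subbox contains at least $b_08^{-m}k_R/2$ firms. Otherwise call it bad.

*Step 2: Bad boxes.* The expected number of firms in $R$, counted only when $R$ is bad, is at most $C\min(1,k_R)$. For $k_R<1$ this is immediate. For $k_R\ge1$, the Cauchy-Schwarz and Chernoff inequalities give the bound $Ck_Re^{-ck_R}$. Let $B_0^2$ be the sum of $\varepsilon_i^2$ over firms in bad boxes. By (A3),
$$EB_0^2\le Ch^{-m}\le Cn\,\omega(k)^2.$$

*Step 3: Good boxes.* Let $\ell_R$ be a supporting plane of $f$ at the center of $R$, and put
$$a_R=\sup_{2R}|f-\ell_R|,\qquad d_R^2=k_R^{-1}\sum_{\mathbf x_i\in2R}(g-f)^2(\mathbf x_i).$$
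If $R$ is good, each subbox contains a point at which $|g-\ell_R|\le M$, where $M=a_R+Cd_R$. Choose one such point in each, and use coordinates in which $R=[0,1]^m$.

The points chosen in the corner subboxes have a convex hull containing $[-3/8,11/8]^m$. By concavity, $g-\ell_R\ge-M$ on this cube. For $\mathbf v\in[-1/8,9/8]^m$, let $\tilde{\mathbf v}$ be the chosen point in the same subbox. Then $2\tilde{\mathbf v}-\mathbf v\in[-3/8,11/8]^m$, so
$$(g-\ell_R)(\mathbf v)\le2(g-\ell_R)(\tilde{\mathbf v})-(g-\ell_R)(2\tilde{\mathbf v}-\mathbf v)\le3M.$$
Supergradients of $g-\ell_R$ on $R$ thus have norm at most $32M$. Taking the infimum of its supporting planes on $R$ shows that $g-\ell_R$ agrees there with $32M$ times a member of $\mathcal C$. The same holds for $f-\ell_R$. Hence
$$\sum_{\mathbf x_i\in R}\varepsilon_i(g-f)(\mathbf x_i)\le CW_R(a_R+d_R).$$

*Step 4: Summation.* Let $A=\sum a_RW_R$ and $B_1^2=\sum W_R^2/k_R$, summing over boxes with $k_R\ge1$. Cauchy-Schwarz and bounded overlap give
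$$n\langle\boldsymbol\varepsilon,g-f\rangle_n\le CA+C(B_0+B_1)\sqrt n\,\|g-f\|_n.$$
Since $k_R\le k$, we have $EW_R^2\le Ck_Rk\,\omega(k)^2$. By (A3), $EB_1^2\le Cn\,\omega(k)^2$.

For $R\subset Q$, the box $2R$ is covered by the dyadic cubes $Q'$ of side $h$ that meet $Q$. Thus $a_R\le Ch\sum_{Q'}\operatorname{osc}_f(Q')$. Minkowski's inequality, (A3), and Lemma A.1 give
$$(EA^2)^{1/2}\le Ck\,\omega(k)\cdot h\cdot Lh^{1-m}=CLnh^2\omega(k).$$
Take $Z=C\big[A/(nh^2)+(B_0+B_1)/\sqrt n\big]/\omega(k)$. ∎

*Proof of Theorem 3.1.* The projection inequality gives $\|\hat f-f\|_n^2\le\langle\boldsymbol\varepsilon,\hat f-f\rangle_n$. In particular, the risk is at most $\sigma^2$, so we may assume that $n$ is large. Apply Lemmas A.3(a) and A.4 with $h=h_n$. By (A1),
$$\|\hat f-f\|_n^2\le CZh_n^2\big(h_n^2+\|\hat f-f\|_n\big).$$
Hence $\|\hat f-f\|_n^2\le C(Z+Z^2)h_n^4$, which proves the first statement.

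For the second, use Lemma A.3(b), and choose $h$ so that $h^4$ has the order stated in the theorem. In each case $\omega_0(nh^m)\asymp h^2$, and the same argument applies. ∎

### A.3. Construction of the Disturbances

Put $T=\sqrt m+1$. Let $\mathbf w$ be uniform on the unit sphere of $\mathbb R^m$, and let $t$ be independent of $\mathbf w$ and uniform on $[-T,T]$.

**LEMMA A.5.** *Let $k\ge1$, $J=J(k)$, and $\nu=k2^{-Jm}$. There is a function $\Psi$ with the following property. If $\mathbf v_1,\dots,\mathbf v_N\in\Omega$ and each cube of $\mathcal Q_J$ contains at most $\lceil\nu\rceil$ of these points, then the variables $z_i=\Psi(\mathbf w'\mathbf v_i-t)$ satisfy*
$$Ez_i=0,\qquad\|z_i\|_{L^p}\le C,\qquad E\mathbf z\mathbf z'\preceq C\mathbf I,\qquad E\big[z_i\,|\mathbf w'\mathbf v_i-t|\big]=-\frac{\omega(k)}{2T}.$$

*Proof.* The functions $1,s,\dots,s^{m-1},|s|$ are linearly independent on $(-1,1)$. Hence there is a smooth $\psi$, supported in this interval, that is orthogonal to the first $m$ of them and has $\int|s|\psi(s)\,ds=-1$. Set
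$$\Psi(s)=k^{-1/2}\sum_{j=0}^J2^{j(m+1)/2}\psi(2^js).$$
Given $\mathbf w$, the variable $\mathbf w'\mathbf v_i-t$ has density $1/(2T)$ on an interval containing $[-1,1]$. This gives both identities. Also,
$$\|z_i\|_{L^p}\le Ck^{-1/2}\sum_{j\le J}2^{j(m+1-2/p)/2}\le C.$$

It remains to bound the covariance. The vanishing moments and smoothness of $\psi$ imply that its Fourier transform satisfies $\theta^{(1-m)/2}|\hat\psi(\theta)|\le C\min(\theta,\theta^{-m})$ for $\theta>0$. Summing over the dyadic arguments $2^{-j}\theta$ gives
$$\theta^{(1-m)/2}|\hat\Psi(\theta)|\le k^{-1/2}\sum_{j=0}^J(2^{-j}\theta)^{(1-m)/2}|\hat\psi(2^{-j}\theta)|\le Ck^{-1/2}(1+2^{-J}\theta)^{-m}.$$
For $\mathbf a\in\mathbb R^N$, put $F(\boldsymbol\xi)=\sum_ia_i\exp(\mathrm i\,\boldsymbol\xi'\mathbf v_i)$. Plancherel's identity in $t$, followed by a change from polar coordinates, gives
$$\begin{aligned}E(\mathbf a'\mathbf z)^2&=C\int_{\mathbb R^m}|\hat\Psi(|\boldsymbol\xi|)|^2\,|\boldsymbol\xi|^{1-m}\,|F(\boldsymbol\xi)|^2\,d\boldsymbol\xi\\&\le\frac Ck\int_{\mathbb R^m}|F(\boldsymbol\xi)|^2\prod_{l=1}^m\frac1{1+4^{-J}\xi_l^2}\,d\boldsymbol\xi\\&=\frac{C\pi^m}{\nu}\sum_{i,j}a_ia_j\exp\big(-2^J|\mathbf v_i-\mathbf v_j|_1\big).\end{aligned}$$
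By the occupancy condition and $\nu\ge1$, the symmetric matrix in the last sum has row sums at most $C\nu$. Thus $E(\mathbf a'\mathbf z)^2\le C|\mathbf a|^2$. ∎

**LEMMA A.6.** *If $\mathbf M$ is symmetric, with zero diagonal and operator norm at most $1/2$, then some random vector with entries $\pm1$ has mean zero and covariance $\mathbf I+\mathbf M$.*

*Proof.* Let $A_{ij}=\sin(\pi M_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|\mathbf A\|\le\sinh(\pi/4)<1$. Take the signs of a centered Gaussian vector with correlation matrix $\mathbf I+\mathbf A$. For $i\ne j$, their covariance is $(2/\pi)\arcsin A_{ij}=M_{ij}$. ∎

### A.4. Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* Only large $n$ matters. Put $h=h_n$.

*Step 1: Active firms.* Choose a closed ball $U$ in the interior of $\Omega$, within the region where $f$ is curved, and constants $0<\lambda\le\Lambda$ with $\lambda\mathbf I\preceq-\nabla^2f\preceq\Lambda\mathbf I$ on $U$. Near $U$, each partial derivative of $f$ is nonnegative and strictly decreasing in its own variable. It is therefore bounded away from zero on $U$.

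Place $K\asymp h^{-m}$ disjoint balls of radius $h$ in $U$, with centers $\bar{\mathbf x}_r$. Let $\gamma=(\lambda/(2m\Lambda))^{1/2}$. The cube $G_r=\bar{\mathbf x}_r+\gamma h\Omega$ lies in ball $r$. Put $k=n(\gamma h)^m$, $J=J(k)$, and $\nu=k2^{-Jm}\ge1$. By (A1), $\omega(k)\asymp h^2$.

In each level-$J$ subcube of each $G_r$, call the first $\lceil\nu\rceil$ firms active, or all of them if there are fewer. The number of firms in a subcube is binomial with mean at least $b_0\nu$. By the Paley-Zygmund inequality, the expected number of active firms in it is at least $c\nu$. The total number $N_*$ of active firms thus has mean at least $cKk\ge cn$. Moving one firm changes $N_*$ by at most one, so $\operatorname{Var}N_*\le n$ by the Efron-Stein inequality. Hence $N_*\ge cn$ with probability tending to one.

*Step 2: Disturbances.* Draw independent copies $(\mathbf w_r,t_r)$ of $(\mathbf w,t)$, independent of $\mathbf X$. For an active firm in $G_r$, set
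$$\mathbf v_i=\frac{\mathbf x_i-\bar{\mathbf x}_r}{\gamma h},\qquad z_i=\Psi(\mathbf w_r'\mathbf v_i-t_r).$$
Set $z_i=0$ for all other firms. By Lemma A.5, $\mathbf z$ has conditional mean zero, and $\boldsymbol\Gamma=E(\mathbf z\mathbf z'\mid\mathbf X)$ is block diagonal with $\boldsymbol\Gamma\preceq C\mathbf I$.

For a small constant $\delta>0$, put
$$\sigma_i=(\sigma^2-\delta^2\Gamma_{ii})^{1/2},\qquad M_{ii}=0,\qquad M_{ij}=-\frac{\delta^2\Gamma_{ij}}{\sigma_i\sigma_j}\quad(i\ne j).$$
If $\delta$ is small enough, then $\|\mathbf M\|\le1/2$. Given $\mathbf X$, draw signs $S_i$ as in Lemma A.6, independently of all $(\mathbf w_r,t_r)$, and define
$$\varepsilon_i=\delta z_i+\sigma_iS_i.\tag{A4}$$
Then (2) holds exactly. The conditional $L^p$ norm of $\varepsilon_i$ is at most $\sigma+C\delta$, so (3) holds for small $\delta$.

*Step 3: A competing production function.* Let $\ell_r$ be the tangent plane of $f$ at $\bar{\mathbf x}_r$. Define $b$ by $b(1/\gamma+T)=\lambda/4$, and put
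$$\phi_r(\mathbf x)=\ell_r(\mathbf x)-\frac{\lambda h^2}4-bh^2\Big|\frac{\mathbf w_r'(\mathbf x-\bar{\mathbf x}_r)}{\gamma h}-t_r\Big|,\qquad f^*=\min(f,\phi_1,\dots,\phi_K).$$
Each $\phi_r$ is concave, and its slopes are within $bh/\gamma$ of $\nabla f(\bar{\mathbf x}_r)$. For large $n$, therefore, $f^*\in F_2$, with Lipschitz constant at most $L+bh/\gamma$.

The convex function $\ell_r-f$ vanishes at $\bar{\mathbf x}_r$ and is at least $\lambda h^2/2$ on the boundary of ball $r$. Outside that ball, it follows that
$$\ell_r-f\ge\tfrac12\lambda h|\mathbf x-\bar{\mathbf x}_r|\ge\ell_r-\phi_r.$$
Inside the ball, $f-\phi_r\le\ell_r-\phi_r\le\lambda h^2/2$. On $G_r$,
$$\ell_r-f\le\tfrac12\Lambda m\gamma^2h^2=\tfrac14\lambda h^2\le\ell_r-\phi_r.$$
Consequently,
$$f^*=\phi_r\ \text{ on }G_r,\qquad0\le f-f^*\le\lambda h^2/2\ \text{ everywhere}.\tag{A5}$$

*Step 4: The competitor fits the noise.* By (A5),
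$$n\langle\mathbf z,f^*-f\rangle_n=\sum_ia_iz_i-bh^2\sum_rV_r,\qquad V_r=\sum_{\text{active }i\text{ in }G_r}z_i\,|\mathbf w_r'\mathbf v_i-t_r|,$$
where the $a_i$ depend only on $\mathbf X$ and $|a_i|\le Ch^2$. The first sum is $O_p(h^2\sqrt n)$, because $\boldsymbol\Gamma\preceq C\mathbf I$.

Given $\mathbf X$, the $V_r$ are independent, and their sum has mean $-N_*\omega(k)/(2T)$. The function $\mathbf v\mapsto-|\mathbf w_r'\mathbf v-t_r|/(2T)$ belongs to $\mathcal C$, so $|V_r|\le2TW_{G_r}(\mathbf z)$. Lemma A.3(a), applied to $\mathbf z$, gives
$$E\operatorname{Var}\Big(\sum_rV_r\Bigm|\mathbf X\Big)\le CKk^2\omega(k)^2=o\big(n^2\omega(k)^2\big).$$
Thus $-\sum_rV_r\ge cnh^2$ with probability tending to one.

Given $\mathbf X$ and all $(\mathbf w_r,t_r)$, the vector $(\sigma_iS_i)$ has mean zero and covariance at most $\sigma^2\mathbf I$. It therefore contributes $O_p(h^2n^{-1/2})$ to $\langle\boldsymbol\varepsilon,f^*-f\rangle_n$. By (A1), $h^2n^{-1/2}=o(h^4)$. We conclude that, with probability tending to one,
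$$\langle\boldsymbol\varepsilon,f^*-f\rangle_n\ge ch^4.\tag{A6}$$

*Step 5: Nearby functions cannot fit as well.* For $\theta\in(0,1)$, the function $f+\theta(f^*-f)$ belongs to $F_2$. The optimality of $\hat f$, with (A5) and (A6), gives
$$2\langle\boldsymbol\varepsilon,\hat f-f\rangle_n-\|\hat f-f\|_n^2\ge(2c\theta-C\theta^2)h^4.$$
Fix a small $\theta$. Then $\langle\boldsymbol\varepsilon,\hat f-f\rangle_n\ge c_1h^4$ with probability tending to one, for some $c_1>0$.

Apply Lemma A.4 at the finer scale $2^{-l}h$, where $l$ is a fixed positive integer. For large $n$ we have $\omega(n2^{-lm}h^m)\le C2^{lm\beta}h^2$, so
$$c_1h^4\le CZ\Big(2^{-l(2-m\beta)}h^4+2^{lm\beta}h^2\|\hat f-f\|_n\Big).$$
Neither $C$ nor the bound on $EZ^2$ depends on $l$. With probability at least $1-\eta$, we have $Z\le C\eta^{-1/2}$. Because $m\beta<2$, we can choose $l=l(\eta)$ so that the first term then contributes at most $c_1h^4/2$. Hence $\|\hat f-f\|_n^2\ge c_\eta h^4$ with probability at least $1-\eta-o(1)$.

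Finally, $F_2$ is closed under adding constants, so the CNLS residuals sum to zero. With $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$, this gives
$$\min_a\|\hat f+a-f\|_n^2=\|\hat f-f\|_n^2-\bar\varepsilon^{\,2}.$$
Since $E\bar\varepsilon^{\,2}=\sigma^2/n=o(h^4)$, (5) follows. For any fixed $L'>L$, the competitor is $L'$-Lipschitz for large $n$, so the proof also covers the constrained fit mentioned in §3. ∎

The corollary follows from Theorems 3.1 and 3.2. For $m\ge4$, the exponent in (4) equals $4\beta/(2+m\beta)$, which is less than $4/(4+m)$ because $\beta<1/2$.

*Proof of Theorem 4.1.* Let $\mathbf e$ be the disturbances (A4) constructed with $p=\infty$, $\sigma=1$, and $\tau=2$. Let $\mathcal G$ be generated by $\mathbf X$ and all variables in that construction. Given $\mathcal G$, draw independent signs $\tilde S_i$ with means $e_i/2$. Also draw independent uniform variables $U_i$ on $(0,1)$, independent of everything else. With $H^{-1}$ the quantile function, set
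$$u_i=H^{-1}\big((1-\tilde S_iU_i)/2\big),\qquad\varepsilon_i=\mu-u_i.$$

Given $\mathbf X$, the signs have mean zero, and $E(\tilde S_i\tilde S_j\mid\mathbf X)=E(e_ie_j\mid\mathbf X)/4=0$ for $i\ne j$. Two uncorrelated fair signs are independent. Hence, given $\mathbf X$, the $u_i$ are pairwise independent with distribution $H$. Model (1) and assumptions (2) hold with regression function $f-\mu$ and $\sigma^2=\operatorname{Var}u_1$.

Put $\kappa=\mu-2\int_0^{1/2}H^{-1}(s)\,ds$, which is positive because $H$ is nondegenerate. Then $E(\varepsilon_i\mid\mathcal G,\tilde S_i)=\kappa\tilde S_i$, so
$$\boldsymbol\varepsilon=\tfrac12\kappa\,\mathbf e+\boldsymbol\zeta.$$
Given $\mathcal G$, the $\zeta_i$ are independent with mean zero. Their variances are at most $2\sigma^2$, since the conditional law of $u_i$ is at most twice its marginal law.

Apply Lemma A.3(a) to $\mathbf e$ and Lemma A.3(b) to $\boldsymbol\zeta$. Because $W_R$ is subadditive and $\omega_0\le C\omega$, the hypotheses of Lemma A.4 hold for $\boldsymbol\varepsilon$ with $p=\infty$. The proof of Theorem 3.1 then gives the upper bound.

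The competitor $f^*$ is $\mathcal G$-measurable, so $\langle\boldsymbol\zeta,f^*-f\rangle_n=O_p(h_n^2n^{-1/2})$. Thus (A6) passes from $\mathbf e$ to $\boldsymbol\varepsilon$. Step 5 above, applied to $f-\mu$ and $f^*-\mu$, gives (5), and hence the lower bound in expectation. ∎

### A.5. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Let $K=\lceil n^{1/(4+m)}\rceil$. The first stage is an orthogonal projection $\Pi$ that depends only on $\mathbf X$ and has rank at most $(m+1)K^m$. Taylor's formula gives $\|\Pi f-f\|_n\le CK^{-2}$. By (2), $E\|\Pi\boldsymbol\varepsilon\|_n^2\le\sigma^2(m+1)K^m/n$. The second stage projects onto a closed convex set containing $f$, so it cannot increase the distance to $f$. ∎

*Proof of Proposition 5.2.* Fix a firm $i$, and put $\Delta=f(\mathbf x_i)-f^{DEA}(\mathbf x_i)$. Then $0\le\Delta\le u_i$. Condition on $\mathbf x_i=\mathbf x$. For $0<t\le1$, let $d_l=\min(x_l,1-x_l,\sqrt t)$, and consider the $2^m$ boxes with corner $\mathbf x$ and side lengths $d_1,\dots,d_m$.

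If each box contains a firm with inefficiency at most $t$, then $\mathbf x$ is a convex combination of the inputs of these firms. Taylor's formula then gives $\Delta\le C_1t$ for a constant $C_1$. The number of such firms in one box, other than $i$, is a sum of pairwise independent indicators with mean at least $cnt\prod_ld_l$. By Chebyshev's inequality,
$$P(\Delta>C_1t\mid\mathbf x_i=\mathbf x)\le\frac C{nt\prod_ld_l}.$$
Integrate over $[1/n,1-1/n]^m$, whose complement has probability $O(1/n)$. This gives
$$P(\Delta>C_1t)\le\frac{C(t^{-1/2}+\log n)^m}{nt}.$$
With $t_0=n^{-2/(m+2)}$ and $m\ge3$, we obtain
$$E\min(\Delta,C_1)^2\le Ct_0^2+\frac Cn\int_{t_0}^1\big(t^{-m/2}+\log^mn\big)\,dt\le Cn^{-4/(m+2)}.$$
Also, $P(\Delta>C_1)\le C(\log n)^m/n$. Since $H$ has all moments, Hölder's inequality gives $E[u_i^2\,1\{\Delta>C_1\}]=O(n^{-9/10})$, which is of smaller order than $n^{-4/(m+2)}$. Average over $i$. ∎

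## References

Alexander, R. 1990. Geometric methods in the study of irregularities of distribution. *Combinatorica* **10** 115–136.

Bonito, A., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. W. Siegel. 2026. Sampling and reconstruction of convex functions. arXiv:2606.04190.

Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

Chatterjee, S. 2014. A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

Cheng, Z., Z. Zhang. 2026. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Cox, J. T., A. Gandolfi, P. S. Griffin, H. Kesten. 1993. Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* **3** 1151–1169.

Deb, N., D. Mukherjee. 2024. Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

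Guntuboyina, A., B. Sen. 2013. Covering numbers for convex functions. *IEEE Trans. Inform. Theory* **59** 1957–1965.

Han, Q., J. A. Wellner. 2016. Multivariate convex regression: Global risk bounds and adaptation. arXiv:1601.06844.

Han, Q., J. A. Wellner. 2019. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

Hildreth, C. 1954. Point estimates of ordinates of concave functions. *J. Amer. Statist. Assoc.* **49** 598–619.

Kneip, A., B. U. Park, L. Simar. 1998. A note on the convergence of nonparametric DEA estimators for production efficiency scores. *Econometric Theory* **14** 783–793.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* **31** 16–30.

Kuchibhotla, A. K., R. K. Patra. 2022. On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** 277–302.

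Kuosmanen, T. 2008. Representation theorem for convex nonparametric least squares. *Econometrics J.* **11** 308–325.

Kuosmanen, T., A. L. Johnson. 2010. Data envelopment analysis as nonparametric least-squares regression. *Oper. Res.* **58**(1) 149–160.

Kur, G., F. Gao, A. Guntuboyina, B. Sen. 2024. Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist.* **52**. arXiv:2006.02044.

Liao, Z., S. Dai, E. Lim, T. Kuosmanen. 2024. Overfitting reduction in convex regression. arXiv:2404.09528.

Seijo, E., B. Sen. 2011. Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* **39** 1633–1657.

Siegel, J. W., J. Xu. 2024. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24** 481–537.

van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.

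Wang, X. 2026. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
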